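\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\UG}{UG}

\title{On the Approximability of Time Slot Pricing\\ with Service Durations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A company posts a nonnegative price for each time slot and maximizes its revenue. Every user needs a given number of slots inside a time window, either consecutive (contiguous service) or not (interruptible service), and buys a cheapest schedule if its price does not exceed their value. Let $\rho$ be the ratio between the largest and the smallest value per slot.

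Without capacities, a flat tariff is optimal within a factor $1+\ln\rho$. We prove that for interruptible service and any fixed $\rho>1$, every smaller factor is NP-hard to achieve, assuming the Unique Games Conjecture. Without the conjecture, every factor below $(1+\ln\rho)/2$ is NP-hard to achieve. With capacities, and with ties broken by the company, we obtain the factor $\mathrm{e}+\ln\rho$. Contiguous service is APX-hard when the data are written in binary. In contrast, both kinds of service admit a polynomial-time approximation scheme when there are no capacities and the prices are capped at a constant multiple of the smallest value per slot.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Bilenne and Meunier~\cite{BM} studied how an operator of charging stations for electric vehicles should price its time slots. In their model, each user occupies a single slot, and optimal prices from a finite set are found in polynomial time. They name service durations among the natural refinements of the model, and leave the complexity of such refinements open.

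Durations are central to the application. A vehicle arrives in the evening, leaves in the morning, and needs several hours of charge in between. A simple charger picks the cheapest starting time. A smart charger can pause and resume, and picks the cheapest hours. In both cases the operator could ignore time altogether and post a flat tariff. We ask how much better an efficient algorithm can be guaranteed to do.

For smart chargers, unrestricted nonnegative prices, and no capacities, we show that it cannot do better at all, under standard complexity hypotheses. We also show that a cap on the prices changes this answer completely.

\subsection{Problem Formulation}

There are $n$ time slots, and slot $j$ has a capacity $\nu_j\in\R_+\cup\{\infty\}$. The population consists of $m$ classes of infinitesimal users. Class $i$ has a \emph{volume} $\mu_i>0$, a \emph{window} $W_i$ of consecutive slots, an integer \emph{duration} $\ell_i$ with $1\leq\ell_i\leq|W_i|$, and a \emph{value} $v_i>0$. We consider two kinds of service:
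\begin{itemize}
\item \emph{interruptible} service, where a \emph{schedule} of class $i$ is any set of $\ell_i$ slots of $W_i$;
\item \emph{contiguous} service, where these slots must be consecutive.
\end{itemize}

The company chooses a price profile $p\in P^n$, where $P\subseteq\R_+$ is given. Write $p(S)=\sum_{j\in S}p_j$, and let $c_i(p)$ be the minimum of $p(S)$ over the schedules $S$ of class $i$. A \emph{response} to $p$ specifies the volume $X_{iS}\geq0$ of users of class $i$ who buy schedule $S$. It must satisfy $\sum_SX_{iS}\leq\mu_i$, with equality if $c_i(p)<v_i$, and $X_{iS}$ can be positive only if $p(S)=c_i(p)\leq v_i$. The problem of the company is
\begin{equation}\label{D}\tag{D}
\begin{array}{r@{\qquad}l@{\quad}l}
\text{maximize} & \sum_{i,S}p(S)X_{iS}\\[1mm]
\text{subject to} & X\text{ is a response to }p\\[1mm]
& \sum_i\sum_{S\ni j}X_{iS}\leq\nu_j & \forall j\in[n]\\[1mm]
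& p_j\in P & \forall j\in[n].
\end{array}
\end{equation}
Ties are thus broken by the company. The optimal value is denoted by $\Opt(P)$. The slots are listed explicitly in the input, and the finite data are rational numbers written in binary.

An instance is \emph{uncapacitated} if all $\nu_j$ are infinite. The revenue of $p$ is then
\[
R(p)=\sum_{i\colon c_i(p)\leq v_i}\mu_ic_i(p).
\]
The \emph{unit value} of class $i$ is $\theta_i=v_i/\ell_i$. The \emph{spread} of an instance is $\max_i\theta_i/\min_i\theta_i$. A \emph{flat tariff} gives all slots the same price. Approximating \eqref{D} within a factor $\alpha$ means finding a feasible solution of revenue at least $\Opt(P)/\alpha$.

\subsection{Contributions}

The first theorem sets the benchmark. Its uncapacitated part is a known argument (see~\cite{GLU}).

\begin{theorem}\label{thm:flat}
Let $P=\R_+$. For both kinds of service, instances of spread $\rho$ can be approximated in polynomial time within a factor $\mathrm{e}+\ln\rho$. On uncapacitated instances, a flat tariff achieves the factor $1+\ln\rho$.
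\end{theorem}

Our main result is a matching lower bound.

\begin{theorem}\label{thm:main}
Let $P=\R_+$ and fix $\rho>1$. Consider uncapacitated instances with interruptible service and spread at most $\rho$.
\begin{enumerate}
\item[(i)] It is NP-hard to approximate \eqref{D} within any constant factor smaller than $(1+\ln\rho)/2$.
\item[(ii)] If the Unique Games Conjecture holds, it is NP-hard to approximate \eqref{D} within any constant factor smaller than $1+\ln\rho$.
\end{enumerate}
Both statements hold even if all classes have the same volume and all windows have a slot in common.
\end{theorem}

Windows with a common slot describe overnight charging. By (i), there is no constant-factor algorithm for unbounded spread unless $\mathrm{P}=\mathrm{NP}$. Under the conjecture, the approximation threshold is exactly $1+\ln\rho$ without capacities, and it lies between $1+\ln\rho$ and $\mathrm{e}+\ln\rho$ with capacities. A proof of the conjecture has recently been announced~\cite{OAI}; we keep it as an explicit hypothesis.

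The proof of (ii) applies to every fixed distribution of integer values (Proposition~\ref{prop:gap}). It is hard to tell whether time slot prices can collect almost the whole value of the population, or hardly more than a single fee posted to everybody.

For contiguous service we prove a weaker lower bound.

\begin{theorem}\label{thm:contig}
Let $P=\R_+$. For uncapacitated instances with contiguous service, it is NP-hard to approximate \eqref{D} within a factor $1.001$. This holds even if every class is either rigid ($|W_i|=\ell_i$) or fully flexible ($W_i=[n]$). The values and volumes in these instances have exponential range.
\end{theorem}

Both reductions use prices far above the smallest unit value. The last theorem shows that this is necessary.

\begin{theorem}\label{thm:ptas}
Fix $H\geq1$ and $\eps>0$. Consider uncapacitated instances with $P=[0,p^{\max}]$ and $p^{\max}\leq H\min_i\theta_i$. For both kinds of service, a profile $p\in P^n$ with $R(p)\geq(1-\eps)\Opt(P)$ can be computed in polynomial time.
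\end{theorem}

The windows, durations, and volumes are arbitrary in Theorem~\ref{thm:ptas}. The degree of the polynomial depends on $H$ and $\eps$.

\subsection{Literature Review}

Two boundary cases of \eqref{D} are well understood. The first has unit durations. Polynomial algorithms that handle capacities are given in~\cite{BM} for a common strictly convex inconvenience cost and a finite price set, and by Borgs et al.~\cite{Borgs} for time windows.

The second has rigid users. Without capacities, this is the highway problem of Guruswami et al.~\cite{Gur}. It is strongly NP-hard~\cite{ERRS}. Elbassioni, Sitters, and Zhang~\cite{ESZ} gave a quasi-polynomial approximation scheme for it, and Grandoni and Rothvoss~\cite{GR} a polynomial one, the users being listed individually.

Durations and windows are combined by Chawla et al.~\cite{CDHKMS}, with social welfare as the objective. Bilevel models of electricity tariffs with flexible loads are also an active topic; see, e.g.,~\cite{BABGJ}. For \eqref{D}, we know of no earlier lower bound beyond the one inherited from the highway problem, and of no earlier approximation scheme allowing arbitrary durations and windows.

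The work closest to Theorem~\ref{thm:main} concerns highway pricing with \emph{negative} prices. That problem is APX-hard~\cite{ERRS}, and Popat and Wu~\cite{PW} proved super-constant hardness under the Unique Games Conjecture. We borrow from~\cite{ERRS} the device of reading prefix sums on the two sides of a common slot as the variables of a bipartite system. With nonnegative prices, sums of prices cannot serve this purpose, as the scheme of~\cite{GR} shows. Our variables are instead the \emph{numbers} of cheap slots, which an interruptible user subtracts from their duration. The hard equations come from O'Donnell, Wu, and Zhou~\cite{OWZ}, who build on~\cite{KKMO}.

Theorem~\ref{thm:flat} combines market-clearing prices with a uniform markup, in the spirit of~\cite{CS,Gur}. Theorem~\ref{thm:ptas} uses a recursive division of the line, as in~\cite{ESZ}, and counters of the kind used for sliding windows in data streams~\cite{DGIM,GT}. Its polynomial running time comes from reading these counters at only logarithmically many points, which are fixed before any price is chosen.

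\section{Preliminary Results}

In~\cite{BM}, the users have strictly convex costs and continuously distributed preferred times. We first check that our lower bounds carry over to such a population, and so do not depend on sharp windows or on tie-breaking.

Consider an uncapacitated instance and $\eta\in(0,1)$. In its \emph{smoothed version}, the preferred times $s$ of class $i$ are uniformly distributed within distance $1/4$ of the midpoint of $W_i$. A user of this class may take any $\ell_i$ slots of $[n]$, consecutive if the service is contiguous. They minimize $p(S)+\sum_{j\in S}d_i(s-j)$ and refuse the service if the minimum is positive. Here $d_i$ is the strictly convex function
\[
d_i(x)=\theta_i\Bigl(\frac{\eta x^2}{2n^2}-1-\eta\Bigr)+4v_i\max\Bigl(0,|x|-\frac{|W_i|}2+\frac14\Bigr).
\]
Let $R'(p)$ be the resulting revenue, with ties broken arbitrarily.

\begin{proposition}\label{prop:smooth}
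For every $p\in\R_+^n$, we have
$R(p)\leq R'(p)\leq(1+\eta)R\bigl(p/(1+\eta)\bigr)+\eta m\Opt(\R_+)$.
\end{proposition}

\begin{proof}
The sum $\sum_{j\in S}d_i(s-j)$ lies in $[-(1+\eta)v_i,-v_i)$ if $S\subseteq W_i$, and it is positive otherwise. So if $c_i(p)\leq v_i$, the user buys and pays at least $c_i(p)$. Conversely, if the user buys, then $c_i(p)\leq(1+\eta)v_i$ and the payment is at most $c_i(p)+\eta v_i$. Finally, $\mu_iv_i\leq\Opt(\R_+)$ for each $i$, as the flat tariff $\theta_i$ shows.
\end{proof}

We now state the two external results needed for Theorem~\ref{thm:main}. A \emph{unique game} is a bipartite multigraph with sides $U$ and $V$, in which each edge $uv$ carries a permutation $\pi$ of an alphabet $[k]$. A labeling $\sigma\colon U\cup V\to[k]$ satisfies this edge if $\sigma(v)=\pi(\sigma(u))$. The \emph{value} of the game is the largest fraction of edges satisfied by a labeling. Consider the following statement.
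\begin{quote}
$\UG(\gamma)$: for every $\eta>0$ there is $k$ such that it is NP-hard to distinguish unique games over $[k]$ of value at least $\gamma-\eta$ from those of value at most $\eta$.
\end{quote}
The Unique Games Conjecture~\cite{Khot} is $\UG(1)$. The 2-to-2 Games Theorem, whose proof was completed in~\cite{KMS}, has the following consequence; see~\cite{BK}.

\begin{fact}\label{fact:half}
$\UG(1/2)$ holds.
\end{fact}

A \emph{$\beta$-correlated pair} $(\xi,\xi')$ in $\Z_q^k$ is obtained by drawing $\xi$ uniformly, and then resampling each coordinate independently with probability $1-\beta$ to get $\xi'$. For $f\colon\Z_q^k\to[0,1]$, the low-degree influence $I_t^{\leq d}(f)$ is the sum of $|\hat f(\chi)|^2$ over the characters $\chi$ that depend on at most $d$ coordinates, one of which is $t$. Parseval's identity gives $\sum_tI_t^{\leq d}(f)\leq d$.

\begin{fact}\label{fact:dmr}
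For every $q$, $\beta\in(0,1)$, and $\eps>0$, there are $d$ and $\tau>0$, independent of $k$, with the following property. If $f,g\colon\Z_q^k\to[0,1]$ satisfy $\min(I_t^{\leq d}(f),I_t^{\leq d}(g))<\tau$ for all $t$, then for a $\beta$-correlated pair
\[
\E[f(\xi)g(\xi')]\leq(\E f\cdot\E g)^{1/(1+\beta)}+\eps .
\]
\end{fact}

This is \cite[Theorem~3.1]{DMR}, with the Gaussian term in that theorem bounded by the two-function hypercontractive inequality~\cite{OD}.

\section{Algorithm when $P$ Is $\R_+$}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Scale the values so that all $\theta_i$ lie in $[1,\rho]$.

Suppose first that there are no capacities, and let $Q(r)=\sum_{i\colon\theta_i\geq r}\mu_i\ell_i$. The flat tariff $r$ earns $rQ(r)$, which is maximized at one of the $\theta_i$. The claim follows from
\[
\Opt(\R_+)\leq\sum_i\mu_iv_i=Q(1)+\int_1^\rho Q(r)\,dr\leq(1+\ln\rho)\max_rrQ(r).
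\]

In general, maximize $\sum_{i,S}v_iX_{iS}$ subject to $X\geq0$, $\sum_SX_{iS}\leq\mu_i$, and the capacity constraints. The dual has nonnegative variables $u_i$ and $q_j$, with $q_j=0$ if $\nu_j=\infty$, and constraints $u_i+q(S)\geq v_i$. These constraints are separated by computing cheapest schedules. Hence optimal solutions $X$ and $(u,q)$ are found in polynomial time, with $X$ of polynomial support. Writing $X_i=\sum_SX_{iS}$, we have $\Opt(\R_+)\leq\sum_iv_iX_i$. Moreover, $u_i=\max(0,v_i-c_i(q))$, and $X$ is a response to $q$ by complementary slackness.

Set $a_i=c_i(q)/\ell_i$ and $b_i=u_i/\ell_i$. Then $a_i+b_i=\theta_i$ whenever $X_i>0$. Adding $r\geq0$ to every price does not change the cheapest schedules of any class. Removing from $X$ the classes with $b_i<r$ therefore gives a feasible response to the new prices, of revenue
\[
F(r)=\sum_{i\colon b_i\geq r}X_i\ell_i(a_i+r).
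\]
The algorithm chooses the best $r$, which is found among the $b_i$.

Let $\chi$ be the measure with a unit atom at $0$, density $\mathrm{e}^r$ on $(0,1)$, and density $1/r$ on $[1,\rho]$. Its total mass is $\mathrm{e}+\ln\rho$. Let $a,b\geq0$ with $1\leq a+b\leq\rho$. If $b\leq1$, then
\[
\int_{[0,b]}(a+r)\,d\chi(r)=1+(a+b-1)\mathrm{e}^b\geq a+b.
\]
If $b>1$, this integral is at least $(1+a)+(b-1)=a+b$. Consequently $\int F\,d\chi\geq\sum_iv_iX_i$, and $\max_rF(r)\geq\Opt(\R_+)/(\mathrm{e}+\ln\rho)$.
\end{proof}

\section{Hardness when Service Is Interruptible}

We describe the reduction and derive Theorem~\ref{thm:main} from three lemmas. Their proofs follow in Section~\ref{sec:lemmas}.

\subsection{Description of the Reduction and Proof of Theorem~\ref{thm:main}}

Let $\omega=(\omega_1,\dots,\omega_K)$ be a rational probability distribution on the values $1,\dots,K$. Set
\[
\bar v=\sum_ii\omega_i\qquad\text{and}\qquad r^\star=\max_{r\geq0}\;r\sum_{i\geq r}\omega_i .
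\]
These are the total value of a population distributed as $\omega$, and the best revenue that a single fee can collect from it.

\begin{proposition}\label{prop:gap}
Assume $\UG(\gamma)$, and fix $\omega$ and a rational $\eps\in(0,1)$. Consider the uncapacitated instances with interruptible service and total volume $1$ in which the values are distributed as $\omega$, the durations are within a factor $1+\eps$ of each other, and the windows share a slot. Among them, it is NP-hard to distinguish
\[
\Opt(\{0,1\})\geq(\gamma-\eps)\bar v\qquad\text{from}\qquad\Opt(\R_+)\leq r^\star+2\eps .
\]
\end{proposition}

A \emph{difference system} is a multiset $\mathcal E$ of equations $y_b-x_a=z$ in the variables $x_1,\dots,x_N$ and $y_1,\dots,y_N$. For $\gamma=1$, the next lemma is essentially due to~\cite{OWZ}. We include the standard argument because we also need $\gamma=1/2$.

\begin{lemma}\label{lem:diff}
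Assume $\UG(\gamma)$. For every rational $\delta\in(0,1)$ there is an integer $q$ such that, given a difference system with right-hand sides in $\{0,\dots,q-1\}$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item \emph{Yes:} some assignment with values in $\{0,\dots,q-1\}$ satisfies a fraction at least $\gamma-\delta$ of the equations.
\item \emph{No:} every integer assignment satisfies a fraction at most $\delta$ of the equations.
\end{itemize}
\end{lemma}

Set $M=\lceil K^2/\eps\rceil$ and $\delta=\eps/((2M+1)K)$. Take $q$ and a system $\mathcal E$ as in Lemma~\ref{lem:diff}, and let $n_0=\lceil((2N+1)q+K)/\eps\rceil$. The slots form consecutive blocks
\[
A_N,\ \dots,\ A_1,\ Z,\ B_1,\ \dots,\ B_N .
\]
The block $Z$ has $n_0+K$ slots, and every other block has $2q$ slots.

An equation $y_b-x_a=z$ receives the window formed by all blocks from $A_a$ to $B_b$, and the \emph{base duration}
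\[
\ell=n_0+q(a+b)+z .
\]
For each $i$ with $\omega_i>0$, it gives rise to a class with this window, duration $\ell+i$, value $i$, and volume $\omega_i/|\mathcal E|$. The window has at least $\ell+K$ slots because $z<q$. All durations lie between $n_0$ and $(1+\eps)n_0$.

The classes of an equation differ by only a few slots of duration. To charge them different amounts, the company must make close to $\ell$ slots of their window nearly free. This amounts to solving the equation up to a bounded error.

\begin{lemma}\label{lem:yes}
In the Yes case, $\Opt(\{0,1\})\geq(\gamma-\eps)\bar v$.
\end{lemma}

\begin{lemma}\label{lem:no}
In the No case, $\Opt(\R_+)\leq r^\star+2\eps$.
\end{lemma}

The three lemmas prove Proposition~\ref{prop:gap}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\UG(\gamma)$, where $\gamma=1/2$ for (i), by Fact~\ref{fact:half}, and $\gamma=1$ for (ii). Let $\alpha<\gamma(1+\ln\rho)$. Choose positive integers $K_0<K<\rho K_0$ such that $\gamma\bigl(1+\ln\frac{K+1}{K_0+1}\bigr)>\alpha$. Let $\omega$ be the distribution on $\{K_0,\dots,K\}$ under which a value is at least $i$ with probability $K_0/i$. Then $r^\star=K_0$ and
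\[
\bar v=K_0+\sum_{i=K_0+1}^K\frac{K_0}i\geq K_0\Bigl(1+\ln\frac{K+1}{K_0+1}\Bigr).
\]
For $\eps$ small enough, we have $(\gamma-\eps)\bar v>\alpha(r^\star+2\eps)$, and the spread is at most $(1+\eps)K/K_0\leq\rho$. An approximation within a factor $\alpha$ then separates the two cases of Proposition~\ref{prop:gap}. Since the $\omega_i$ are rational constants, the volumes can be made equal by splitting each class into a bounded number of copies.
\end{proof}

\subsection{Proofs of the Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:diff}]
Set $\beta=1-\delta/3$. Choose an integer $T$ with $T^{-(1-\beta)/(1+\beta)}\leq\delta/4$, and an integer $q\geq3T/\delta$. Let $d$ and $\tau$ be given by Fact~\ref{fact:dmr} with error $\delta/(4q)$. We use $\UG(\gamma)$ with $\eta\leq\delta/3$ so small that $\eta(qd/\tau)^2\leq\delta/2$.

Given a game over $[k]$, introduce variables $x_{u,\xi}$ and $y_{v,\xi}$ for $u\in U$, $v\in V$, and $\xi\in\Z_q^k$. Draw independently a uniform edge $uv$ with permutation $\pi$, a $\beta$-correlated pair $(\xi,\xi')$, and a uniform $z\in\{0,\dots,T-1\}$. Define $\zeta$ by $\zeta_{\pi(t)}=\xi'_t$, and write the equation
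\[
y_{v,\zeta+z\mathbf 1}-x_{u,\xi}=z .
\]
Each edge has a constant number of outcomes, with constant rational probabilities. So this distribution is represented by a multiset of polynomial size.

Suppose that $\sigma$ satisfies a fraction $\gamma-\eta$ of the edges. Set $x_{u,\xi}=\xi_{\sigma(u)}$ and $y_{v,\xi}=\xi_{\sigma(v)}$, taking representatives in $\{0,\dots,q-1\}$. The equation holds if the edge is satisfied, coordinate $\sigma(u)$ is not resampled, and $\xi_{\sigma(u)}+z<q$. This has probability at least $\gamma-\eta-\delta/3-T/q\geq\gamma-\delta$.

Suppose now that the game has value at most $\eta$, and consider any integer assignment. For $w\in\Z_q$, with congruences taken modulo $q$, define
\[
f_{u,w}(\xi)=\mathbf 1[x_{u,\xi}\equiv w],\qquad g_{v,w}(\zeta)=\Pr_z[y_{v,\zeta+z\mathbf 1}\equiv w+z].
\]
We have $\sum_wf_{u,w}=\sum_wg_{v,w}=1$. We also have $\E g_{v,w}\leq1/T$, because $\zeta+z\mathbf 1$ is independent of $z$ when $\zeta$ is uniform. Conditionally on the edge $uv$, the equation holds with probability at most $\sum_w\E[f_{u,w}(\xi)g_{v,w}(\zeta)]$.

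Let $L(u)$ be the set of $t$ such that $I_t^{\leq d}(f_{u,w})\geq\tau$ for some $w$. Define $L(v)$ in the same way from the $g_{v,w}$. These lists have size at most $qd/\tau$. If $\pi(L(u))\cap L(v)=\emptyset$, then Fact~\ref{fact:dmr} bounds the conditional probability by
\[
\frac\delta4+\sum_w(\E f_{u,w}\cdot\E g_{v,w})^{\frac1{1+\beta}}
\leq\frac\delta4+T^{-\frac{1-\beta}{1+\beta}}\sum_w(\E f_{u,w})^{\frac1{1+\beta}}(\E g_{v,w})^{\frac\beta{1+\beta}}\leq\frac\delta2,
\]
where the last sum is at most $1$ by H\"older's inequality. Every other edge is satisfied with probability at least $(\tau/(qd))^2$ when each label is drawn uniformly from its list. Such edges therefore form a fraction at most $\eta(qd/\tau)^2\leq\delta/2$ of all edges. In total, a fraction at most $\delta$ of the equations hold.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:yes}]
Take an assignment as in the Yes case, and set $x_0=y_0=0$. Give the price $0$ to $n_0$ slots of $Z$, to $q-x_a+x_{a-1}$ slots of each $A_a$, and to $q+y_b-y_{b-1}$ slots of each $B_b$. The last two numbers lie between $1$ and $2q-1$. Give the price $1$ to all other slots.

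The window of the equation $y_b-x_a=z$ contains $n_0+q(a+b)+y_b-x_a$ free slots. If the equation holds, this number is its base duration $\ell$. The class of duration $\ell+i$ then pays exactly its value $i$. So the revenue is at least $(\gamma-\delta)\bar v$, and $\delta\leq\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Let $p\in\R_+^n$. Call a slot \emph{cheap} if its price is at most $\eps/K$, and let $\#(S)$ be the number of cheap slots in a set $S$. Define an integer assignment by
\[
x_a=qa-\#(A_1\cup\dots\cup A_a),\qquad y_b=\#(Z\cup B_1\cup\dots\cup B_b)-n_0-qb .
\]
Consider an equation $y_b-x_a=z$ with base duration $\ell$, and set $t=y_b-x_a-z$. Its window contains exactly $\ell+t$ cheap slots. We bound the revenue from its classes, multiplied by $|\mathcal E|$, in three cases.
\begin{itemize}
\item \emph{When $t<-M$.} Every schedule contains more than $M$ slots that are not cheap. Its price exceeds $M\eps/K\geq K$, so nobody buys.
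\item \emph{When $t>M$.} Let $C_i$ be the sum of the $\ell+i$ lowest prices in the window. The $\ell+K$ lowest prices belong to cheap slots, so $C_1\leq C_i\leq C_1+\eps$ for $i\in[K]$. Every buyer has a value $i\geq C_1$. The revenue is thus at most $(C_1+\eps)\sum_{i\geq C_1}\omega_i\leq r^\star+\eps$.
\item \emph{When $|t|\leq M$.} The revenue is at most $K$.
\end{itemize}
All equations with a given value of $t$ become satisfied when $t$ is subtracted from every $y_b$. They therefore form a fraction at most $\delta$ of $\mathcal E$. Hence $R(p)\leq r^\star+\eps+(2M+1)\delta K=r^\star+2\eps$.
\end{proof}

\section{Hardness when Service Is Contiguous}

\subsection{Description of the Reduction and Proof of Theorem~\ref{thm:contig}}

We reduce from the maximum cut problem, which is NP-hard to approximate within any factor smaller than $17/16$~\cite{Has}. Let $G=(V,E)$ be a loopless multigraph without isolated vertices.

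Each vertex $v$ has two \emph{rooms} $v^-$ and $v^+$. Each edge $uv$ has two \emph{tests} $\{u^-,v^+\}$ and $\{u^+,v^-\}$. Selecting one room per vertex defines a cut, whose size is the number of tests with both rooms selected. Number the tests from $1$ to $T=2|E|$, and set $L=2T+1$ and $\Omega=2^{T+1}$.

A room consists of $2L+1$ consecutive slots, at \emph{positions} $0,\dots,2L$. Position $0$ is its \emph{gate} and position $2L$ is its \emph{wall}. The rooms are laid side by side, with $v^-$ immediately before $v^+$. Positions run backward in $v^-$ and forward in $v^+$, so the two gates of $v$ are adjacent. The classes are as follows.
\begin{itemize}
\item For each vertex $v$, each of its two gates carries a rigid class of value $1$ and volume $\deg v$. A third rigid class occupies both gates, and has value $\Omega+1$ and volume $2\deg v/(\Omega+1)$.
\item For each test $t$, there is a fully flexible class of duration $L+2t$ and value $2^{t+1}$. In each of the two rooms of the test, a rigid class of value $2^t$ occupies the positions $1,\dots,L+2t-1$. Each of these three classes has volume $1/(2^t-1)$.
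\end{itemize}
Set $b_t=(3\cdot2^t+1)/(2^t-1)$ and $R_0=6|E|+\sum_tb_t$. The total value of the three classes of test $t$ is $b_t+1$.

\begin{lemma}\label{lem:cut-price}
Given a cut of size $k$, there is a price profile $p$ with $R(p)=R_0+k$.
\end{lemma}

\begin{lemma}\label{lem:price-cut}
Given a price profile $p$, a cut of size at least $R(p)-R_0$ can be found in polynomial time.
\end{lemma}

Let $k^\star\geq|E|/2$ be the maximum size of a cut. Since $b_t\leq7$, we have $R_0\leq20|E|$. The lemmas then give $\Opt(\R_+)=R_0+k^\star\leq41k^\star$. A profile within a factor $1.001$ of the optimum thus yields a cut of size at least $0.959\,k^\star>\frac{16}{17}k^\star$. This proves Theorem~\ref{thm:contig}.

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:cut-price}]
Give the price $\Omega$ to all walls and to the gates of the selected rooms. Give the price $1$ to the other gates. In each room, let $z_0=L$. For $t\in[T]$, let $z_t=L+2t$ if the room belongs to test $t$, and $z_t=L+2t-1$ otherwise. Give the price $2$ to position $z_0$, the price $2^t$ to position $z_t$ for $t\in[T]$, and the price $0$ to the remaining slots. The positions $z_0,\dots,z_t$ have total price $2^{t+1}$.

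The classes of a vertex $v$ bring in $3\deg v$. The rigid classes of each test pay exactly their value.

Consider the flexible class of test $t$. A schedule containing a slot of price $\Omega$ costs at least $2^{t+1}$. Any other schedule lies in one room and avoids its wall, so its lowest position is at most $L$. It therefore contains $z_0,\dots,z_t$, unless the room belongs to test $t$ and the schedule consists of the positions $0,\dots,L+2t-1$. In that exceptional case the room is not selected, and the schedule costs $2^t+1$. Moreover, the positions $1,\dots,L+2t$ of a room of the test cost exactly $2^{t+1}$.

Hence this class pays $2^{t+1}$ if both rooms of the test are selected, and $2^t+1$ otherwise. The test brings in $b_t+1$ and $b_t$ respectively.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price-cut}]
Call a room \emph{closed} if the price of its gate exceeds $1$, and \emph{open} otherwise. For each vertex, select a closed room if there is one, and either room otherwise. Let $k$ be the size of the resulting cut.

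The classes of a vertex $v$ bring in at most $2\deg v$ if both rooms are closed, and at most $3\deg v$ if exactly one is closed. If both are open, they bring in at most $2\deg v+4\deg v/(\Omega+1)\leq3\deg v$.

A test $t$ with an open room brings in at most $b_t$. Indeed, if its rigid class in that room buys, then the positions $0,\dots,L+2t-1$ cost at most $2^t+1$, and the flexible class pays at most this amount. If the rigid class refuses, then more than $1$ of the total value $b_t+1$ is lost.

The remaining tests have two closed rooms and bring in at most $b_t+1$ each. At most $k$ of them have both rooms selected. Each of the others contains the unselected room of a vertex $v$ whose two rooms are closed. That room lies in $\deg v$ tests, and the classes of $v$ fall short of $3\deg v$ by at least $\deg v$. Summing gives $R(p)\leq R_0+k$.
\end{proof}

\section{Algorithm when Prices Are Capped}

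This section proves Theorem~\ref{thm:ptas}. Scale the values so that $\min_i\theta_i=1$. If $p^{\max}\leq1$, the flat tariff $p^{\max}$ is optimal, so assume $1<p^{\max}\leq H$. We may also assume $n\geq2$ and $\eps<1$.

The \emph{demand} of class $i$ is $\mu_i\ell_i$, and $D$ denotes the total demand. The flat tariff $1$ shows that $\Opt(P)\geq D$. Fix a rational $\delta\in(0,\eps/6]$ and set $K=\lfloor p^{\max}/\delta\rfloor$. A \emph{grid profile} has all its prices in $\{0,\delta,\dots,K\delta\}$. Constants hidden in $O(\cdot)$ depend only on $H$ and $\delta$.

\subsection{Description of the Algorithm and Proof of Theorem~\ref{thm:ptas}}

We write $(x,y]$ for the interval of slots $\{x+1,\dots,y\}$. A grid profile has a \emph{counter} $N$, defined on $\{0,\dots,n\}$.
\begin{itemize}
\item For interruptible service, $N(x)=(N_0(x),\dots,N_{K-1}(x))$, where $N_k(x)$ is the number of slots $j\leq x$ with $p_j\leq k\delta$.
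\item For contiguous service, $N(x)=\sum_{j\leq x}p_j/\delta$.
\end{itemize}
A \emph{partial solution} on $(a,b]$ consists of grid prices for these slots and an initial value $N(a)$ with entries in $\{0,\dots,Ka\}$. It determines $N$ on $\{a,\dots,b\}$, and so induces a partial solution on every subinterval.

\begin{lemma}\label{lem:sketch}
To a partial solution on an interval $I$ one can associate a \emph{header} and a \emph{sketch} $\phi(I)$ with the following properties. All the computations involved take polynomial time.
\begin{enumerate}
\item[(a)] The header of $(a,b]$ includes $N(a)$ and $N(b)$, and has $n^{O(1)}$ possible values.
\item[(b)] The sketch is a vector of $O(1)$ integers in $\{-1,0,\dots,\lfloor\log_2n\rfloor\}$. If $I\subseteq I'$, then $\phi(I)\leq\phi(I')$ in every coordinate.
\item[(c)] Fix $a\leq x\leq z\leq y\leq b$. The headers of $(a,z]$ and $(z,b]$ determine the header of $(a,b]$. Together with $\phi(x,z]$ and $\phi(z,y]$, they determine $\phi(x,y]$.
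\item[(d)] The sketch $\phi(W_i)$ and the duration $\ell_i$ determine a number $\hat c_i\geq0$ with $|\hat c_i-c_i(p)|\leq\delta\ell_i$.
\end{enumerate}
\end{lemma}

By (b), the sketch changes at most $\Lambda=O(\log n)$ times along any nested sequence of intervals. Set $Q=\lceil2\Lambda H/\delta\rceil$.

We build a binary tree of intervals, called \emph{cells}, which does not depend on the prices. Each cell $(a,b]$ has a set of \emph{marks} in $\{a,\dots,b\}$ that includes $a$ and $b$. The root is $(0,n]$ and has no interior mark. The leaves are the single slots. A class whose window is a single slot is \emph{attached} to that leaf.

Any other cell $(a,b]$ is split into $(a,z]$ and $(z,b]$. The point $z$ is a median of its interior marks, or any interior point if there is no such mark. The classes with a window $(x,y]$ such that $a\leq x<z<y\leq b$ are attached to this cell. Let $D'$ be their total demand. Both children inherit the marks that they contain. In addition, if $D'>0$, the left child receives the following mark for each $t\in[Q]$: the least $x$ such that the attached classes with left end at most $x$ have demand at least $tD'/Q$. The right child receives the analogous marks for the right ends.

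Every class is attached to exactly one cell. A child inherits at most half of the interior marks of its parent as interior marks. So, by induction, every cell has at most $2Q$ interior marks.

Consider a partial solution on a cell split at $z$, and a class attached to this cell with window $(x,y]$. Let $x^-\leq x\leq x^+$ be the nearest marks of the left child. Let $y^-\leq y\leq y^+$ be the nearest marks of the right child. The class is \emph{resolved} if
\[
\phi(x^-,z]=\phi(x^+,z]\qquad\text{and}\qquad\phi(z,y^-]=\phi(z,y^+].
\]
Classes attached to leaves are always resolved. Class $i$ is \emph{credited} if it is resolved and $\hat c_i\leq v_i+\delta\ell_i$. The \emph{credit} of a partial solution on a cell is the sum of $\mu_i\hat c_i$ over the credited classes attached to this cell or to its descendants.

\begin{lemma}\label{lem:resolved}
For every grid profile, the unresolved classes have total demand at most $\delta D/H$.
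\end{lemma}

\begin{lemma}\label{lem:dp}
A grid profile of maximum credit can be computed in polynomial time.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
The algorithm computes a grid profile $p$ of maximum credit and returns $p/(1+2\delta)$.

Take any $p^\star\in P^n$ and round it down to the grid. This lowers each $c_i$ by at most $\delta\ell_i$. A class that buys under $p^\star$ and is resolved after rounding is therefore credited, with $\hat c_i\geq c_i(p^\star)-2\delta\ell_i$. By Lemma~\ref{lem:resolved}, the unresolved classes contribute at most $\delta D$ to $R(p^\star)$. Hence the credit of $p$ is at least $\Opt(P)-3\delta D$.

A class credited under $p$ has $c_i(p)\leq v_i+2\delta\ell_i\leq(1+2\delta)v_i$, so it buys under $p/(1+2\delta)$. Using $c_i(p)\geq\hat c_i-\delta\ell_i$ and $D\leq\Opt(P)$, we get
\[
R\Bigl(\frac p{1+2\delta}\Bigr)\geq\frac{\Opt(P)-4\delta D}{1+2\delta}\geq(1-6\delta)\Opt(P).\qedhere
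\]
\end{proof}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Set $B=\lceil3H/\delta\rceil$. Below, $h$ ranges over $\{0,\dots,\lfloor\log_2n\rfloor\}$, and ``the largest $h$'' means $-1$ when there is none. The \emph{scale} of a duration $\ell$ is the least $h$ with $\ell<2B\cdot2^h$. It satisfies $h=0$ or $2^h\leq\ell/B$, so that
\begin{equation}\label{eq:scale}
3H(2^h-1)\leq\delta\ell .
\end{equation}

\emph{Interruptible service.} The header of $(a,b]$ is $(N(a),N(b))$. For $I=(x,y]$, let
\[
\kappa_{k,h}(I)=\lfloor N_k(y)/2^h\rfloor-\lfloor N_k(x)/2^h\rfloor .
\]
This is the number of multiples of $2^h$ that are greater than $N_k(x)$ and at most $N_k(y)$. It is additive over adjacent intervals and nonincreasing in $h$.

The sketch has a coordinate for each $k<K$ and $r\in[2B]$, namely the largest $h$ with $\kappa_{k,h}(I)\geq r$. Knowing the sketch is equivalent to knowing all the numbers $\min(\kappa_{k,h}(I),2B)$. Properties (a), (b), and (c) follow.

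For (d), consider a class with window $W=(x,y]$ and duration $\ell$ of scale $h$. A cheapest schedule contains $\max(0,\ell-N_k(y)+N_k(x))$ slots of price greater than $k\delta$. Its price is $\delta$ times the sum of these numbers over $k<K$. Set
\[
\hat c=\delta\sum_{k<K}\max\bigl(0,\ell-2^h\kappa_{k,h}(W)\bigr).
\]
Since $\ell<2B\cdot2^h$, this depends only on the sketch. The error is at most $\delta K(2^h-1)$, which is at most $\delta\ell$ by \eqref{eq:scale}.

\emph{Contiguous service.} For $r\in[2B]$, an \emph{$(h,r)$-block} is an interval $(x,y]$ such that $2^h$ divides $x$ and $y-x=r2^h$. Its \emph{weight} is $\lfloor N(y)/2^h\rfloor-\lfloor N(x)/2^h\rfloor$, an integer between $0$ and $2BK$. The sketch of $I$ has a coordinate for each $k\in\{0,\dots,2BK\}$ and $r\in[2B]$. It is the largest $h$ such that $I$ contains an $(h,r)$-block of weight at most $k$. This gives (b).

The header of $(a,b]$ contains $N(a)$ and $N(b)$. It also contains $\lfloor N(x)/2^h\rfloor$ for each $h$ and each multiple $x$ of $2^h$ in $[a,b]$ within distance $2B\cdot2^h$ of $a$ or $b$. There are $O(\log n)$ such numbers. Once $N(a)$ and $N(b)$ are known, each has at most $2BK+1$ possible values. This gives (a).

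Every entry in the header of $(a,b]$ appears in the header of $(a,z]$ or in that of $(z,b]$. A block contained in $(x,y]$ either lies in $(x,z]$, or lies in $(z,y]$, or has its two ends on opposite sides of $z$. In the last case both ends are within distance $2B\cdot2^h$ of $z$, so the two headers give its weight. This proves (c).

For (d), consider a class with window $W$, duration $\ell$ of scale $h$, and cheapest price $c$. Set $r=\lfloor(\ell+1)/2^h\rfloor-1$. Then $r\in[2B]$, every schedule contains an $(h,r)$-block, and $0\leq\ell-r2^h\leq2(2^h-1)$. Let $k$ be the least integer such that the coordinate $(k,r)$ of $\phi(W)$ is at least $h$, and set $\hat c=\delta2^hk$.

A block inside a cheapest schedule shows that $\hat c\leq c+\delta(2^h-1)$. Conversely, $W$ contains an $(h',r)$-block of weight at most $k$ for some $h'\geq h$. Its price is less than $\delta(k+1)2^{h'}$. It splits into $2^{h'-h}$ intervals of length $r2^h$. One of them has price less than $\delta(k+1)2^h$, and hence at most $\hat c+\delta(2^h-1)$. Extend this interval to a schedule inside $W$ by adding at most $2(2^h-1)$ slots. This gives $c\leq\hat c+(\delta+2H)(2^h-1)$, and \eqref{eq:scale} concludes the proof.
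\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resolved}]
Consider a cell split at $z$, with attached demand $D'$. At most $\Lambda$ pairs of consecutive marks $x^-<x^+$ of the left child satisfy $\phi(x^-,z]\neq\phi(x^+,z]$. By the choice of the marks, the attached classes whose left end lies strictly between two consecutive marks have demand at most $D'/Q$. The same holds on the right. The unresolved demand at this cell is thus at most $2\Lambda D'/Q\leq\delta D'/H$. Summing over the cells gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
The \emph{state} of a partial solution on a cell $(a,b]$ consists of its header and of the sketches $\phi(a,x]$ and $\phi(x,b]$ for all marks $x$.

As $x$ runs over the marks, each coordinate of these sketches forms a monotone sequence. This sequence has at most $2Q+2$ terms, taken from at most $\log_2n+2$ values. The number of such sequences is at most $2^{2Q+\log_2n+4}=n^{O(1)}$. There are $O(1)$ coordinates, so every cell has $n^{O(1)}$ states.

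A partial solution on a cell split at $z$ is a pair of partial solutions on its children that agree on $N(z)$. This agreement can be read from their states. By Lemma~\ref{lem:sketch}(c), these two states determine the state of the cell, since every mark of the cell is a mark of a child. They also determine which attached classes are resolved. For a resolved class with window $(x,y]$, property (b) gives $\phi(x,z]=\phi(x^-,z]$ and $\phi(z,y]=\phi(z,y^-]$. By (c) and (d), the two states then determine its contribution to the credit.

It therefore suffices to keep, for each cell and each state, one partial solution of maximum credit. At a leaf, we enumerate all partial solutions. At any other cell, we try all compatible pairs kept at its children. The tree has $2n-1$ cells, and the partial solutions on the root are exactly the grid profiles.
\end{proof}

\section{Conclusion}

Service durations change the nature of time slot pricing. For interruptible service without capacities, the flat tariff has the best worst-case guarantee of any polynomial algorithm at every fixed spread, under the Unique Games Conjecture and $\mathrm{P}\neq\mathrm{NP}$. The revenue that it misses in our instances comes from giving away almost the whole service and charging heavily for the last few slots. A price cap rules out such tariffs, and an approximation scheme then exists.

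Three questions are not settled here. For contiguous service with uncapped prices, we do not know whether a constant factor is achievable. With capacities, our upper and lower bounds for interruptible service differ by the additive constant $\mathrm{e}-1$. Finally, Theorem~\ref{thm:ptas} does not handle capacities, and it would be of practical interest to extend it to them.

\end{document}
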